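# A Short Proof of the Error Bound for Neural Control of Evolution PDEs

Claude

*Autonomous unpublished manuscript*

**Abstract.** We give a short proof of the theorem of Gaby, Ye and Zhou that a single neural vector field can steer the parameters of a reduced-order model so that the model tracks solutions of a semilinear parabolic PDE. Most of the original proof is spent on the existence of this field, which is obtained from a bounded selection, a convergence analysis of gradient descent, and a universal approximation theorem. We write the field down instead. It is a softmax average of finitely many constant velocities, hence already a network with one hidden layer, and its accuracy follows from the triangle inequality. An energy estimate then gives the stated error bound, including the case of a negative exponential rate.

## 1. Introduction

An evolution partial differential equation (PDE) often has to be solved for many initial values, and in high dimension even one solve on a mesh is too expensive. One remedy is to represent the solution by a reduced-order model $u_\theta$, such as a neural network, and to evolve its parameters $\theta$ in time.

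Gaby, Ye and Zhou [10] proposed to generate this evolution by a second network $V_\xi$, which acts as a vector field on the parameter space and does not depend on the initial value. Their main theorem [10, Theorem 3.6] states that, for semilinear parabolic PDEs, some such field keeps the $L^2$ error below $e^{\kappa t}(\varepsilon_0+\varepsilon t)$. Here $\varepsilon_0$ is the initial error, $\varepsilon>0$ is prescribed, and $\kappa$ is an explicit constant. The hypothesis supplies an accurate velocity at each parameter separately, and the difficulty is to assemble these velocities into one network. The least-squares velocity cannot be used directly, since it may be discontinuous where the tangent space of the model changes dimension.

In this paper, we assemble the velocities by averaging them. The residual of the PDE is convex in the velocity, so an average of accurate velocities is accurate, and a softmax layer computes such an average. The paper makes two contributions.

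1. We construct the control network by a formula. The construction needs no Gram matrix, optimization algorithm or approximation theorem.
2. We deduce the full error bound without using any result of [10]. The deduction also covers $\kappa<0$, where the last step of the original proof needs a correction.

Section 2 reviews earlier work and identifies the ideas we borrow. Section 3 contains the setting, the construction and the proof. Section 4 discusses other norms and long time horizons, and Section 5 concludes.

## 2. Related Work

### 2.1. Evolving the parameters of reduced-order models

The methods of [1, 6, 7] compute a parameter velocity at each time step, whereas [10] learns a field on the whole parameter set in advance. Gaby and Ye [9] carry the existence result for this field over to the $H^1$ norm, and prove an $H^1$ error bound that allows nonlinear gradient terms. Feischl, Lasser, Lubich and Nick [8] treat degenerate tangent spaces by Tikhonov regularization. Their Proposition 3.1 records the standard passage from a small residual to a small error.

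### 2.2. Continuous selections and softmax networks

Gluing local choices from convex sets by a partition of unity is the classical argument behind the selection theorems of Michael [14] and Browder [5]. Benaïm [3] proved that networks of normalized Gaussian units are universal approximators. Normalized Gaussians with a common covariance are known to be softmax functions of affine scores; see [15, Lemma 1]. The concentration of softmax on the largest scores is used to approximate given functions in [11, 13]. Our scores are, up to sign, the functions that define the power diagram of a family of balls [2].

### 2.3. Differences between this proof and existing ones

The field in [10] is obtained in three stages.

1. A finite cover gives a bounded, possibly discontinuous, field (Lemma 3.3 there).
2. This field serves as a comparison point in a convergence estimate for gradient descent (Lemma A.1). A fixed number of descent steps on the squared residual then defines an accurate differentiable field (Proposition 3.4).
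3. A universal approximation theorem replaces that field by a network.

The second stage could be shortened by using the regularized velocity of [8] or a classical partition of unity. Either choice would still need a compactness argument before it and an approximation theorem after it. Our observation is that the finite cover already determines a network: the centers and radii of the balls give the hidden layer, and the local velocities give the output layer. The second and third stages are therefore unnecessary. Universal approximation appears below only in Corollary 3.2, which converts the finished network to one with a prescribed activation function.

The energy estimate is the same in substance as those in [8, 10], and we claim no novelty for it. We carry it out with Stampacchia's truncation (see [4, Section 10.2]), which justifies the integrations by parts without any control of derivatives at the boundary.

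## 3. Proposed Method

### 3.1. Reduced-order models and residuals

Let $\Omega\subset\mathbb R^d$ be bounded and open, fix a terminal time $0<T<\infty$, and write $\|\cdot\|_2$ for the norm of $L^2(\Omega)$. For a second-order differential operator $F$, consider

$$
\partial_t u=F[u]\ \text{ in }\Omega\times(0,T],\qquad u=0\ \text{ on }\partial\Omega\times[0,T]. \tag{3.1}
$$

A *solution* is a function $u^*\in C(\bar\Omega\times[0,T])\cap C^{2,1}(\Omega\times(0,T])$ satisfying (3.1). Its initial value is arbitrary.

A *model* is a family of functions $u_\theta=u(\cdot\,;\theta)$ indexed by $\theta\in\bar\Theta$, where $\Theta\subset\mathbb R^m$ is bounded and open. If the parameters move with velocity $v$, the model violates (3.1) by the *residual*

$$
R(\theta,v):=\|v\cdot\nabla_\theta u_\theta-F[u_\theta]\|_2 .
$$

By the triangle inequality, $R(\theta,\cdot)$ is convex.

### 3.2. Proposed control network

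As in [10], the parameters follow the ODE

$$
\dot\theta_t=V_\xi(\theta_t). \tag{3.2}
$$

We take $V_\xi$ to be a network with one softmax layer and a linear output layer:

$$
V_\xi(\theta)=\sum_{i=1}^N w_i(\theta)\,\alpha_i,\qquad
w_i(\theta)=\frac{\exp(a_i\cdot\theta+\beta_i)}{\sum_{j=1}^N\exp(a_j\cdot\theta+\beta_j)}. \tag{3.3}
$$

Its parameters $\xi$ are the vectors $a_i,\alpha_i\in\mathbb R^m$ and the biases $\beta_i\in\mathbb R$. This field is smooth and bounded on $\mathbb R^m$, so (3.2) has a unique global solution for every $\theta_0$.

### 3.3. Error analysis

We first choose $\xi$ so that the residual is uniformly small, and then bound the error of the solution.

#### 3.3.1. Residual of the control vector field

We work under the two hypotheses of [10], in the form in which they are used there.

**Assumption 1.** Each model under consideration has the following properties.

- (a) For every $\theta\in\bar\Theta$, the function $u_\theta$ belongs to $C^2(\Omega)\cap C(\bar\Omega)$ and vanishes on $\partial\Omega$.
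- (b) The function $u(x;\cdot)$ is differentiable on $\bar\Theta$ for each $x$, and $\nabla_\theta u$ is continuous on $\bar\Omega\times\bar\Theta$.
- (c) The map $\theta\mapsto F[u_\theta]$ is continuous from $\bar\Theta$ to $L^2(\Omega)$.

The regularity assumption of [10] is worded in terms of $x$ and $\theta$ separately, but (a), (b) and (c) are invoked there in the proofs of Theorem 3.6, Proposition 3.4 and Lemma 3.3, respectively. We do not need the higher derivatives, or the uniform bounds on $F[u_\theta]$ and its gradient, that are also assumed there. By (b) and (c), $R$ is continuous on $\bar\Theta\times\mathbb R^m$.

Say that a model has *tolerance* $\bar\varepsilon$ if each $\theta\in\bar\Theta$ admits a velocity $\alpha_\theta\in\mathbb R^m$ with $R(\theta,\alpha_\theta)\le\bar\varepsilon$. No continuity or boundedness of $\theta\mapsto\alpha_\theta$ is required.

**Assumption 2.** There are models of arbitrarily small positive tolerance.

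**Proposition 3.1.** *Consider a model that satisfies Assumption 1 and has tolerance $\bar\varepsilon$. For every $\eta>\bar\varepsilon$ there is a network of the form (3.3) such that*

$$
\max_{\theta\in\bar\Theta}R(\theta,V_\xi(\theta))<\eta. \tag{3.4}
$$

*Proof.* Fix $\rho\in(\bar\varepsilon,\eta)$. By continuity, each $\vartheta\in\bar\Theta$ is the center of an open ball such that $R(\theta,\alpha_\vartheta)<\rho$ for all $\theta\in\bar\Theta$ in that ball. Finitely many of these balls cover $\bar\Theta$. Denote their centers by $\vartheta_i$ and their radii by $r_i$, for $1\le i\le N$, and put

$$
\alpha_i:=\alpha_{\vartheta_i},\qquad q_i(\theta):=r_i^2-|\theta-\vartheta_i|^2,\qquad \gamma:=\min_{\theta\in\bar\Theta}\max_i q_i(\theta).
$$

The function $q_i$ is positive exactly on the $i$th ball, so $\gamma>0$. For $k>0$ define

$$
w_i:=\frac{e^{kq_i}}{\sum_j e^{kq_j}},\qquad V_\xi:=\sum_i w_i\,\alpha_i .
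$$

The common factor $e^{-k|\theta|^2}$ cancels, so this is the network (3.3) with $a_i=2k\vartheta_i$ and $\beta_i=k(r_i^2-|\vartheta_i|^2)$.

Let $\theta\in\bar\Theta$. If $q_i(\theta)>0$, then $R(\theta,\alpha_i)<\rho$. Otherwise $w_i(\theta)\le e^{-k\gamma}$, because its numerator is at most $1$ and its denominator is at least $e^{k\gamma}$. By convexity,

$$
R(\theta,V_\xi(\theta))\le\sum_i w_i(\theta)R(\theta,\alpha_i)\le\rho+e^{-k\gamma}\sum_i\max_{\bar\Theta}R(\cdot,\alpha_i).
$$

The right-hand side does not depend on $\theta$ and is less than $\eta$ for large $k$. ∎

This is all we need about the field. If one prefers a feed-forward network with a componentwise activation such as $\tanh$, it follows at once.

**Corollary 3.2.** *Let $\sigma:\mathbb R\to\mathbb R$ be smooth and not a polynomial. In Proposition 3.1 one may instead take $V_\xi$ to be a feed-forward network with one hidden layer and activation $\sigma$.*

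*Proof.* For a continuous nonpolynomial $\sigma$ and a compact $K\subset\mathbb R^m$, the linear combinations of the functions $\theta\mapsto\sigma(a\cdot\theta+\beta)$ are dense in $C(K)$ [12]. Apply this on $\bar\Theta$ to each component of the field in Proposition 3.1. Since

$$
|R(\theta,v)-R(\theta,v')|\le|\Omega|^{1/2}\Big(\max_{\bar\Omega\times\bar\Theta}|\nabla_\theta u|\Big)|v-v'|,
$$

every sufficiently close approximation still satisfies the strict inequality (3.4). ∎

#### 3.3.2. Error bound for semilinear parabolic PDEs

Now let

$$
F[u]=\nabla\cdot(A\nabla u)+b\cdot\nabla u+f(u), \tag{3.5}
$$

with continuous coefficients $A:\Omega\to\mathbb R^{d\times d}$ and $b:\Omega\to\mathbb R^d$, and an $L_f$-Lipschitz function $f:\mathbb R\to\mathbb R$. Divergences are understood in the sense of distributions. Suppose that, for some $\lambda\ge0$ and $B\ge0$,

$$
p^\top A(x)p\ge\lambda|p|^2\quad(x\in\Omega,\ p\in\mathbb R^d),\qquad \|\nabla\cdot b\|_\infty\le B. \tag{3.6}
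$$

Let $C_p$, which depends only on $\Omega$, be the constant in the Poincaré inequality $\|z\|_2^2\le C_p\|\nabla z\|_2^2$ for $z\in H^1_0(\Omega)$. Set

$$
\kappa:=L_f+B/2-\lambda/C_p .
$$

The following is [10, Theorem 3.6] with its quantifiers written out. As in [10], the model is chosen after $\varepsilon$, and the field is chosen before the solution.

**Theorem 3.3.** *Let $F$ satisfy (3.5) and (3.6), let Assumptions 1 and 2 hold, and let $\varepsilon>0$. Take any model with tolerance*

$$
\bar\varepsilon<\eta:=\varepsilon\min\{1,e^{\kappa T}\};
$$

*Assumption 2 provides one. Then there is a neural control field $V_\xi$ with the following property. If $u^*$ is any solution of (3.1) and $\theta_0\in\bar\Theta$ satisfies $\|u_{\theta_0}-u^*(\cdot,0)\|_2\le\varepsilon_0$, then the solution of (3.2) obeys*

$$
\|u_{\theta_t}-u^*(\cdot,t)\|_2\le e^{(L_f+B/2-\lambda/C_p)t}(\varepsilon_0+\varepsilon t) \tag{3.7}
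$$

*for every $t\in[0,T]$ up to which the trajectory has stayed in $\bar\Theta$. The field may be taken of the form (3.3), or of the form in Corollary 3.2.*

*Proof.* Choose $V_\xi$ satisfying (3.4), and let $\eta_1<\eta$ be the maximum there. Fix $t>0$ as in the statement. For $0\le s\le t$, put $\delta(\cdot,s):=u_{\theta_s}-u^*(\cdot,s)$. By Assumption 1 and the chain rule, $\delta$ is continuous on $\bar\Omega\times[0,t]$, vanishes on $\partial\Omega\times[0,t]$, and satisfies

$$
\partial_s\delta=\nabla\cdot(A\nabla\delta)+b\cdot\nabla\delta+E \tag{3.8}
$$

for $s>0$, where

$$
E:=\big(f(u_{\theta_s})-f(u^*)\big)+\big(V_\xi(\theta_s)\cdot\nabla_\theta u_{\theta_s}-F[u_{\theta_s}]\big).
$$

For $h>0$, let $z:=\operatorname{sgn}(\delta)\max\{|\delta|-h,0\}$. Then $|z|\le|\delta|\le|z|+h$. Whenever $h$ is so small that $L_fh|\Omega|^{1/2}\le\eta-\eta_1$, we have

$$
\|E\|_2\le L_f\|\delta\|_2+\eta_1\le L_f\|z\|_2+\eta .
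$$

The function $z$ is supported in $\{|\delta|\ge h\}$, a compact subset of $\Omega\times[0,t]$. For $s>0$ it is Lipschitz in $x$, with $\nabla z=\mathbf 1_{\{z\ne0\}}\nabla\delta$ almost everywhere, and $\partial_s(z^2)=2z\,\partial_s\delta$. We may therefore multiply (3.8) by $z$ and integrate by parts with no boundary terms. Using (3.6) and the Poincaré inequality, we obtain

$$
\begin{aligned}
\frac12\frac{d}{ds}\|z\|_2^2
&=-\int_\Omega\nabla z^\top A\nabla z\,dx-\frac12\int_\Omega(\nabla\cdot b)\,z^2\,dx+\int_\Omega zE\,dx\\
&\le\kappa\|z\|_2^2+\eta\|z\|_2 .
\end{aligned}
$$

Hence the continuous function $y(s):=e^{-\kappa s}\|z(\cdot,s)\|_2$ satisfies $y'(s)\le e^{-\kappa s}\eta\le\varepsilon$ at every $s\in(0,t)$ where $y(s)>0$. Let $s_0$ be the last zero of $y$ in $[0,t]$, or $s_0=0$ if there is none. In both cases $y(s_0)\le\varepsilon_0$, so the mean value theorem gives $y(t)\le\varepsilon_0+\varepsilon t$. Therefore

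$$
\|\delta(\cdot,t)\|_2\le e^{\kappa t}(\varepsilon_0+\varepsilon t)+h|\Omega|^{1/2},
$$

and letting $h\to0$ proves (3.7). ∎

*Remark 3.4.* The proof in [10] uses a residual of size $\varepsilon$, and passes from $D'\le\kappa D+\varepsilon$ to $D(t)\le e^{\kappa t}(D(0)+\varepsilon t)$ for $D=\|\delta\|_2$. This implication fails when $\kappa<0$, as $D(t)=\varepsilon(e^{\kappa t}-1)/\kappa$ shows. Our choice of $\eta$ repairs the step and leaves the hypotheses and the bound unchanged.

*Remark 3.5.* The theorem in [10] asks only that $C_p$ depend on $\Omega$. Its proof introduces $C_p$ through the unsquared Poincaré inequality, but applies it in the squared form adopted here. On the unit cube, the default domain of [10], the best constants in the two forms are $1/(\pi\sqrt d)$ and $1/(\pi^2d)$. The second is smaller, so on the cube (3.7) holds under either convention.

## 4. Variations and Generalizations

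**Other norms and operators.** The proof of Proposition 3.1 uses only that $\bar\Theta$ is compact and that $R$ is continuous and convex in $v$. It therefore applies to any operator $F$, and to any normed space $X$ in place of $L^2(\Omega)$, provided that $\partial_{\theta_j}u_\theta$ and $F[u_\theta]$ depend continuously on $\theta$ in $X$ and the tolerance is measured in $X$. This allows the $H^1$ norm used in [9]. It also allows the $L^\infty$ norm, whose squared residual is not a quadratic function.

**Long time horizons.** If $\kappa\ge0$, then $\eta=\varepsilon$, so one model and one field serve for every $T$. If $\kappa<0$, the required tolerance decreases exponentially with $T$. The next example shows that no choice of field can avoid this in general.

*Example 4.1.* Let $\Omega=(0,\pi)$ and $F[u]=u_{xx}$, so that $\lambda=C_p=1$, $B=L_f=0$ and $\kappa=-1$. Put $\varphi_j(x)=\sqrt{2/\pi}\,\sin(jx)$, and for $\mu>0$ consider

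$$
u_\theta=\theta\varphi_1+\mu\varphi_2,\qquad\Theta=(-1,1).
$$

The velocity $\alpha_\theta=-\theta$ gives tolerance $4\mu$, so these models satisfy Assumptions 1 and 2. Take $u^*=\mu e^{-4t}\varphi_2$, $\theta_0=0$, $\varepsilon_0=0$ and $0<\varepsilon\le1$. If a smooth field yields (3.7), then

$$
\theta_t^2+\mu^2(1-e^{-4t})^2\le(\varepsilon te^{-t})^2\le e^{-2}
$$

while the trajectory stays in $\bar\Theta$. The trajectory therefore cannot reach $\partial\Theta$ by time $T$, and taking $t=T$ gives

$$
4\mu\le\frac{4T}{1-e^{-4T}}\;\varepsilon e^{-T}.
$$

For these models, the sufficient condition $4\mu<\varepsilon e^{-T}$ of Theorem 3.3 is thus necessary up to a factor that grows linearly in $T$.

## 5. Conclusion and Future Work

The error bound of Gaby, Ye and Zhou follows from a finite cover, the convexity of the residual in the velocity, and an energy estimate. The cover itself supplies the weights of the control network.

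Like the original argument, ours proves existence only. The width $N$ is the size of a cover of $\bar\Theta$ and may be exponential in $m$, and we do not show that training finds the network. It would be useful to identify models for which a few constant velocities suffice, since their control networks could be much smaller.

## References

[1] W. Anderson and M. Farazmand. Evolution of nonlinear reduced-order solutions for PDEs with conserved quantities. *SIAM Journal on Scientific Computing*, 44(1):A176–A197, 2022.

[2] F. Aurenhammer. Power diagrams: properties, algorithms and applications. *SIAM Journal on Computing*, 16(1):78–96, 1987.

[3] M. Benaïm. On functional approximation with normalized Gaussian units. *Neural Computation*, 6(2):319–333, 1994.

[4] H. Brezis. *Functional Analysis, Sobolev Spaces and Partial Differential Equations*. Springer, 2011.

[5] F. E. Browder. The fixed point theory of multi-valued mappings in topological vector spaces. *Mathematische Annalen*, 177:283–301, 1968.

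[6] J. Bruna, B. Peherstorfer, and E. Vanden-Eijnden. Neural Galerkin scheme with active learning for high-dimensional evolution equations. arXiv:2203.01360, 2022.

[7] Y. Du and T. A. Zaki. Evolutional deep neural network. *Physical Review E*, 104:045303, 2021.

[8] M. Feischl, C. Lasser, C. Lubich, and J. Nick. Regularized dynamical parametric approximation. arXiv:2403.19234, 2024.

[9] N. Gaby and X. Ye. Approximation of solution operators for high-dimensional PDEs. arXiv:2401.10385, 2024.

[10] N. Gaby, X. Ye, and H. Zhou. Neural control of parametric solutions for high-dimensional evolution PDEs. arXiv:2302.00045, 2023.

[11] G. Jeffreys and S.-C. Lau. Kähler geometry of quiver varieties and machine learning. arXiv:2101.11487, 2021.

[12] M. Leshno, V. Ya. Lin, A. Pinkus, and S. Schocken. Multilayer feedforward networks with a nonpolynomial activation function can approximate any function. *Neural Networks*, 6:861–867, 1993.

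[13] H. Liu, J. Y.-C. Hu, Z. Song, and H. Liu. Attention mechanism, max-affine partition, and universal approximation. arXiv:2504.19901, 2025.

[14] E. Michael. Continuous selections. I. *Annals of Mathematics*, 63:361–382, 1956.

[15] H. D. Nguyen, T. Nguyen, F. Chamroukhi, and G. J. McLachlan. Approximations of conditional probability density functions in Lebesgue spaces via mixture of experts models. arXiv:2012.02385, 2020.
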